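# How Much Data Does Physics Save? Underactuation, Conserved Quantities, and the Sample Complexity of Safety Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Examples show that physical bounds on the coefficients of a polynomial system reduce the data needed for a safety certificate. We determine this reduction up to constant factors. We consider sampled systems on a normalized state set that can be kept safe with a margin, and experiments in which the state can be reset. Suppose there are $n$ states and the inputs span a fixed subspace of codimension $k\ge1$. Let $h$ be the dictionary degree, $\bar u$ the input bound and $\tau$ the sampling period, and let the true coefficients lie well inside a prior ball of radius $\epsilon$. With $m(t)=\min\{h,1+\log_+t\}$, the least number of noisy samples has order
$$m(\epsilon)^{k-1}+m(\epsilon/\bar u)^{n-1}+m(\tau\epsilon)^n.$$
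The constants do not depend on $h,\epsilon,\bar u,\tau$. Without a prior the order is $h^n$. For state-dependent input fields, under strong actuation and fast sampling, the upper bound $m(\epsilon)^{k-1}$ holds with $k$ the corank of their Lie algebra. It is optimal when the actuators conserve $k$ independent polynomial quantities. In the same regime, a Lipschitz prior gives the order $\epsilon^{k-1}$.

## I. Introduction

A data-driven safety certificate must hold for every model that the measurements and the prior knowledge leave possible. A richer dictionary of nonlinear terms leaves more such models, and so appears to require more data. Physical knowledge removes some of them. The practical question is how many measurements it can replace.

**State of the Art.** Robust invariant sets for polynomial systems can be designed directly from noisy data [2]. Ashoori, Aminzadeh, Nejati and Lavaei [1] add a spectral-norm bound on the distance between the true coefficients and a first-principles estimate. They then synthesize a robust control barrier certificate (R-CBC) by sum-of-squares programming. Their three benchmarks need 2, 15 and 13 samples with the prior, against 13, 31 and 35 without it. Their conditions are sufficient only. They do not show how many samples are necessary, or which feature of the plant governs the saving.

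**Central Contribution.** We answer both questions for plants that admit a robust invariant set with a margin. That set may have any shape, and the experimenter need not know it. Samples may be taken at prescribed states.

(i) For inputs spanning a fixed subspace of codimension $k\ge 1$, Theorem 1 gives matching bounds in the prior radius, dictionary degree, input bound and sampling period. When $\epsilon\le\min\{\bar u,1/\tau\}$, the prior lowers the exponent from $n$ to $k-1$. The upper bound uses one experiment for all plants with given regularity and margin. The lower bound holds for each plant within distance $\epsilon/2$ of the nominal model, and for every experiment and controller.

(ii) Theorem 2 treats state-dependent input fields when $\epsilon\ge1$ and $C\epsilon^2\le\bar u\le\tau^{-1/2}$. Directions generated by Lie brackets then count as actuated. If the remaining directions correspond to $k$ independent polynomial conserved quantities, the exponent is exactly $k-1$. For bracket-generating actuators, the number of samples is bounded independently of $h$ and $\epsilon$.

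(iii) Under the same conditions, Corollary 1 gives the exponent $k-1$ for non-polynomial drifts with a Lipschitz prior.

The prior bounds how fast the model error can grow away from the samples, and feedback can absorb that growth along actuated directions. We construct certificates for which accurate knowledge is needed only on finitely many $(k-1)$-dimensional spheres.

**Existing Relevant Literature.** We use the notion of informativity from [3]. For linear systems, priors and data are combined in [4]–[6], and minimal stabilization experiments are studied in [7]. Lipschitz-based certification uses samples covering full-dimensional sets [8], with savings from a coarser grid in the interior [9]. Given a barrier function, [10] bounds the number of online samples through a kernel information gain, and [11] obtains a dimension-independent number using partial knowledge of the input matrix. Minimax rates for the risk of violating a Lyapunov condition appear in [12]. We know of no earlier matching bounds for physics-guided certification, or of a result identifying the exponent above.

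Several of our tools are classical. A barrier condition restricts the drift only where the input has no first-order effect [13], [14]. Lemma 2 adapts the proximal aiming of [15]. Lemma 1 builds on the usual derivation of norming grids from Bernstein's inequality [16], and Theorem 2 uses commutators of flows [17].

**Organization.** Section II states the problem. Section III bounds the error of consistent models. Section IV proves the main results, Section V gives case studies, and Section VI concludes.

## II. Problem Description

### A. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $\sigma_i$ for the $i$th largest singular value, $\mathbf e_i$ for coordinate vectors, and $\mathbb B(x,r)$ for closed balls. We set $\log_+t=\max\{0,\log t\}$. Unless stated otherwise, positive constants $c,C$ depend only on the quantities $n,l,q,L,\eta$ introduced below, and may change between lines.

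### B. Sampled Polynomial Systems

For $n\ge2$ and $\tau\in(0,1]$, consider
$$x^+=x+\tau\big(F_\Omega(x,u)+\omega\big),\qquad F_\Omega(x,u)=A\mathcal M(x)+B\mathcal Q(x)u,\tag{1}$$
where $\Omega=[A\ \ B]$, $|\omega|\le\epsilon_\omega$, and $u\in U=[-\bar u,\bar u]^l$ with $\bar u\ge1$. The vector $\mathcal M$ lists all monomials of degrees $1,\dots,h$. The matrix $\mathcal Q$ is the Kronecker product of the vector of monomials of degrees $0,\dots,q$ with $I_l$. The true plant is $\Omega_*$, and we write $F_*(x,u)=f_*(x)+g_*(x)u$.

States are scaled so that the state set is $X=\mathbb B(0,1/2)$. The initial set is $X_{\mathbf i}$. The unsafe set $X_{\mathbf u}$ includes $\mathbb R^n\setminus X$. The choice $\tau=1$ gives general polynomial maps. The benchmarks in [1] have the form (1) with $\tau=0.02$, before scaling.

Fix $L\ge1$ and $\eta\in(0,1)$.

**Assumption 1 (Regularity).** On $X$, the maps $f_*$ and $g_*$ are bounded by $L$ and are $L$-Lipschitz. Also $\epsilon_\omega\le L$, and $X_{\mathbf i}$ contains a ball of radius $\eta$.

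**Assumption 2 (Safety with a Margin).** There is a compact set $S\supseteq X_{\mathbf i}$ with $\operatorname{dist}(S,X_{\mathbf u})\ge\eta$ such that each $x\in S$ has an input $u\in[-1,1]^l$ with
$$x+\tau(F_*(x,u)+w)\in S\qquad\text{whenever }|w|\le3\epsilon_\omega+\eta.$$

### C. Robust Control Barrier Certificates

We use the infinite-horizon certificate of [1], without prescribing its form.

**Definition 1 (R-CBC).** A function $\mathcal B:\mathbb R^n\to\mathbb R_{\ge0}$ is an R-CBC for a family of models if there are $0<\gamma_{\mathbf i}<\gamma_{\mathbf u}$, $\lambda\in(0,1)$, $0<\delta\le(1-\lambda)\gamma_{\mathbf u}$ and one feedback $X\to U$ such that

- $\mathcal B\le\gamma_{\mathbf i}$ on $X_{\mathbf i}$ and $\mathcal B\ge\gamma_{\mathbf u}$ on $X_{\mathbf u}$;
- $\mathcal B(x^+)\le\lambda\mathcal B(x)+\delta$ for every $x\in X$, every model in the family and every admissible $\omega$.

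The set $\{\mathcal B<\gamma_{\mathbf u}\}$ is then invariant, so every model in the family is safe for all time. Conversely, suppose one feedback makes a set $\mathcal R$ robustly invariant for the family, with $X_{\mathbf i}\subseteq\mathcal R$ and $\mathcal R\cap X_{\mathbf u}=\emptyset$. The indicator of its complement is an R-CBC with $\gamma_{\mathbf u}=1$ and $\gamma_{\mathbf i}=\lambda=\delta=1/2$.

> **Problem 1.** Given a bound on the distance from $\Omega_*$ to a nominal model, find the least number of samples for which all models consistent with the bound and the samples share an R-CBC.

## III. Models Consistent with Data and Physics

### A. Informative Data

The physics prior consists of a nominal matrix $\tilde\Omega$ and a radius $\epsilon>0$ with $|\Omega_*-\tilde\Omega|\le\epsilon$. The radius denoted $\epsilon_\Omega$ in [1] corresponds to $\tau\epsilon$. The data are $T$ transitions $(x_j,u_j,x_j^+)$ of the true plant. The consistent set is
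$$\mathcal C=\Big\{\Omega:\ |\Omega-\tilde\Omega|\le\epsilon,\ \ \big|\tau^{-1}(x_j^+-x_j)-F_\Omega(x_j,u_j)\big|\le\epsilon_\omega\ \text{ for all }j\Big\}.$$

**Definition 2 (Informative Data and Doomed Models).** The data are *informative* if $\mathcal C$ has an R-CBC. A model is *doomed* if, for some $x(0)\in X_{\mathbf i}$ and $\omega=0$, every input sequence leads to $X_{\mathbf u}$.

A doomed model in $\mathcal C$ excludes every certificate and every controller, including adaptive ones. When the data are informative, a safe feedback is determined by $\mathcal C$ and the specification alone: use the largest common robust controlled invariant set avoiding $X_{\mathbf u}$.

Our bounds are expressed through
$$m(t)=\min\{h,1+\log_+t\},\qquad\text{which satisfies }\ m(at)\le m(t)+\log a\ \text{ for }a\ge1.$$

### B. The Error of a Consistent Model

For $\Omega\in\mathcal C$, put $F_\Delta=F_\Omega-F_*=f_\Delta+g_\Delta u$. To *probe* a state is to record its $2^l$ transitions with $u\in\{-\bar u,\bar u\}^l$. By convexity, $|F_\Delta(x,u)|\le2\epsilon_\omega$ for every probed $x$ and every $u\in U$.

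Taking differences at inputs $\pm\bar u\mathbf e_i$ gives $|g_\Delta(x)\mathbf e_i|\le2\epsilon_\omega/\bar u$ at probed states. Probing a fixed interpolation set for degree $q$ therefore ensures
$$|g_\Delta|\le C/\bar u\quad\text{on }X.\tag{2}$$

For a unit vector $v$ and $u\in[-1,1]^l$, the polynomial $p=v^\top F_\Delta(\cdot,u)$ has degree at most $H=\max\{h,q\}$. Its coefficient vector has Euclidean norm at most $C\epsilon$. Since $\sum_{|\alpha|=i}x^{2\alpha}\le|x|^{2i}$, its homogeneous part of degree $i$ and the gradient of that part are bounded by $C\epsilon(i+1)2^{-i}$ on $X$. Hence
$$F_\Delta(\cdot,u)\text{ is bounded by }C\epsilon\text{ and is }C\epsilon\text{-Lipschitz on }X.\tag{3}$$
Moreover, for $j\ge1$, the part $p_{>j}$ of degree greater than $j$ satisfies
$$|p_{>j}|+|\nabla p_{>j}|\le t_j\ \text{ on }X,\qquad t_j=\begin{cases}C\epsilon j2^{-j},&j<H,\\0,&j\ge H.\end{cases}\tag{4}$$

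The next lemma trades samples against the feedback gain $K$ available to absorb the error.

**Lemma 1 (Sampling against a Gain).** Let $\psi:\mathbb R^d\to X$, $0\le d\le n$, have components that are trigonometric polynomials of degree at most one in each variable. Let $\beta\in(0,1)$ and $K\ge0$. One can choose at most $C_\beta\,m(\epsilon/(1+K))^d$ states in advance, whose probing guarantees one of the following for all $\Omega\in\mathcal C$ and $u\in[-1,1]^l$:

(i) $|F_\Delta(\psi(\cdot),u)|\le2\epsilon_\omega+\beta$;

(ii) $K>0$ and $F_\Delta(\psi(\cdot),u)$ is $\beta K$-Lipschitz.

*Proof.* Take $p$ as above and let $M=\sup|p\circ\psi|$. Bernstein's inequality states that a trigonometric polynomial $P$ of degree at most $j$ satisfies $\sup|P'|\le j\sup|P|$. Apply it in each variable to $(p-p_{>j})\circ\psi$ and to $\psi$. With (4), this gives
$$|\nabla(p\circ\psi)|\le Cj(M+t_j).$$
Probe the image of a uniform grid with $\lceil C_\beta j\rceil$ points per period in each variable. For $C_\beta$ large, $M\le2\epsilon_\omega+\frac{\beta}{8L}(M+t_j)$. Thus, for a constant $C_1\ge1$,
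$$M\le2\epsilon_\omega+\tfrac\beta2(1+t_j),\qquad|\nabla(p\circ\psi)|\le C_1j(1+t_j).\tag{5}$$

Let $j_0$ be the least $j\ge1$ with $t_j\le1$. Let $j_1$ be the least $j\ge1$ with $C_1jt_j\le\beta(1+K)/4$. By (4), $j_0\le Cm(\epsilon)$ and $j_1\le C_\beta m(\epsilon/(1+K))$.

If $\beta K\ge2C_1j_1$, then $K\ge1$, and (5) with $j=j_1$ gives (ii). Otherwise $K\le C_\beta j_1$, so
$$m(\epsilon)\le m(\epsilon/(1+K))+\log(1+K)\le C_\beta m(\epsilon/(1+K)).$$
In that case $j=j_0$ fits the sample budget and gives (i). The choice of grid does not depend on $p$. ∎

## IV. Sample Complexity of R-CBC Design

Throughout this section, Assumptions 1 and 2 hold and $1\le k\le n-1$.

### A. Lens Certificates

Set
$$L_1=L(4+\sqrt l)+1,\qquad\theta=\Big(\frac{\eta}{48L_1}\Big)^2,\qquad0<\rho\le\frac{\eta}{24\sqrt n\,L_1},\qquad\tau_0=\frac{\theta\rho}{2L_1}.$$
The constant $\rho$ will be fixed later. For $u\in[-1,1]^l$, the map $F_*(\cdot,u)$ is $L_1$-Lipschitz on $X$ and $|F_*|+3\epsilon_\omega+\eta\le L_1$.

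Take a finite $\theta\rho$-net of $X$. Let $\mathcal N$ consist of its points $\bar x$ with $\mathbb B(\bar x,4\sqrt n\rho)\subseteq X$. Every net point within $\theta\rho$ of $S$ belongs to $\mathcal N$; call this subset $\mathcal N_S$. Let $\mathcal P$ be a finite $\rho$-net of the orthogonal projections of rank $n-k$.

For $(\bar x,\Pi)\in\mathcal N\times\mathcal P$, define
$$V(x)=|x-\bar x|^2+2\theta\rho\,|\Pi(x-\bar x)|.\tag{6}$$
The *lens* $\{V\le\rho^2\}$ lies in $\mathbb B(\bar x,\rho)$. It has a sharp edge along its *rim*
$$\Gamma=\{x:\ |x-\bar x|=\rho,\ \Pi(x-\bar x)=0\},$$
which is a sphere of dimension $k-1$. Assign any $\Pi_{\bar x}\in\mathcal P$ to each $\bar x\in\mathcal N_S$, and put
$$\mathcal B(x)=\min\Big\{\rho^2,\ \min_{\bar x\in\mathcal N_S}V_{\bar x}(x)\Big\}.\tag{7}$$
Then $\mathcal B\le3\theta^2\rho^2$ on $X_{\mathbf i}$ and $\mathcal B=\rho^2$ on $X_{\mathbf u}$.

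**Lemma 2 (Errors Tolerated by a Lens).** Let $\tau\le\tau_0$ and $s=\rho^2-\mathcal B(x)>0$. Let $\bar x$ attain the minimum in (7), and put $z=\Pi_{\bar x}(x-\bar x)$. There is $x^\circ\in S$ with $|x-x^\circ|\le2\rho$ and the following property. Let $u^\circ$ be its input from Assumption 2, and let $v=F_*(x^\circ,u^\circ)$. If
$$x'=x-az+t(v+w)+r,\tag{8}$$
where
$$a\in[0,1],\quad t\in(0,\tau_0],\quad|w|\le3\epsilon_\omega+\frac\eta2,\quad|r|\le\frac{\theta a|z|}{8}+\frac{s}{32\rho},$$
then $\mathcal B(x')\le\mathcal B(x)+s/2$.

*Proof.* Write $\xi=x-\bar x$ and $V=V_{\bar x}$. Let $x^\circ$ be a point of $S$ nearest to the midpoint $\mu=(x+\bar x)/2$, and put $\nu=2(\mu-x^\circ)$. Then
$$|\nu|\le|\xi|+2\theta\rho,\qquad x-x^\circ=(\xi+\nu)/2,$$
so $|x-x^\circ|\le2\rho$.

We first show that $v$ points inward when $s\le\rho^2/2$. In this case $|\xi|\ge\rho/2$. Put $D=\operatorname{dist}(x,S)$. Some center in $\mathcal N_S$ lies within $D+\theta\rho$ of $x$, so minimality gives
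$$|\xi|^2\le V(x)\le(D+2\theta\rho)^2.$$
Hence $|\xi+\nu|\ge2D\ge2(|\xi|-2\theta\rho)$. The parallelogram identity yields
$$|\xi-\nu|^2\le2|\xi|^2+2(|\xi|+2\theta\rho)^2-4(|\xi|-2\theta\rho)^2\le24\theta\rho^2.$$

Take $w^\circ=(3\epsilon_\omega+\eta)\xi/|\xi|$. The point $x^\circ+\tau(v+w^\circ)$ is in $S$, so it is no closer to $\mu$ than $x^\circ$ is. Expanding the squared distances gives $\nu^\top(v+w^\circ)\le\tau L_1^2$. Therefore
$$\xi^\top(v+w^\circ)\le\tau_0L_1^2+5\sqrt\theta\rho L_1\le6\sqrt\theta\rho L_1=\eta\rho/8\le\eta|\xi|/4.$$
For the vectors $w$ in (8), it follows that
$$\xi^\top(v+w)\le-\eta|\xi|/4\le-\eta\rho/8.\tag{9}$$

Now let $s>0$ be arbitrary. Subtracting $az$ lowers $V$ by at least $2\theta\rho a|z|$. Expanding (6) and using $2tL_1\le\theta\rho$, we obtain
$$V(x'-r)\le V(x)-\theta\rho a|z|+t\big(2\xi^\top(v+w)+3\theta\rho L_1\big).$$
If $s\le\rho^2/2$, the last term is nonpositive by (9). Otherwise it is at most $3\rho L_1\tau_0=\frac32\theta\rho^2\le s/4$.

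Both $x'$ and $x'-r$ lie in $\mathbb B(\bar x,3\rho)$, where $V$ is $8\rho$-Lipschitz. Adding $r$ therefore costs at most $\theta\rho a|z|+s/4$. This gives $V(x')\le V(x)+s/2$. ∎

### B. Models That Few Samples Cannot Exclude

**Lemma 3 (A Hidden Escape).** Suppose $|\Omega_*-\tilde\Omega|\le\epsilon/2$. Fix polynomial maps $\Psi:\mathbb R^n\to\mathbb R^d$ with $d\ge1$, $\Theta:\mathbb R^n\to\mathbb R$ and $Y:\mathbb R^n\to\mathbb R^n$. Assume that $\Psi(X_{\mathbf i})$ contains a ball and that the coefficients of $Y$ have $\ell^1$ norm at most $1/2$. Let $c_1>0$ and $W\ge1$. For all $x\in X$, $u\in U$ and $\sigma\in[0,1]$, suppose the point $x^+=x+\tau(F_*(x,u)+\epsilon\sigma Y(x))$ satisfies
$$\Theta(x^+)-\Theta(x)\ge\tau(c_1\epsilon\sigma-W).\tag{10}$$
Then $\mathcal C$ contains a doomed model in either of these cases:

(i) the same points satisfy $|\Psi(x^+)-\Psi(x)|\le\tau W$, and $T+1\le c\,m(\epsilon/W)^d$;

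(ii) $T+1\le c\,m(\tau\epsilon/W)^d$.

Here $c$ depends only on $c_1$, the ball, and bounds on the degrees and coefficients of the three maps.

*Proof.* Let $\Lambda=\epsilon/W$ in case (i) and $\Lambda=\tau\epsilon/W$ in case (ii). Put $j=\lfloor c_2\min\{h,\log_+\Lambda\}\rfloor$, with $c_2\in(0,1)$ small. Since
$$\binom{j+d}{d}\ge\frac{(j+1)^d}{d!}\ge\frac{(c_2m(\Lambda)/2)^d}{d!},$$
a small $c$ ensures $T+1<\binom{j+d}d$. In particular $j\ge1$.

By counting dimensions, some nonzero polynomial $P$ of degree at most $j$ vanishes at $\Psi(0),\Psi(x_1),\dots,\Psi(x_T)$. Fix a cube in $\Psi(X_{\mathbf i})$. Normalize $P$ so that $|P|\le1$ on the cube and $P(\Psi(x(0)))=1$ for some $x(0)\in X_{\mathbf i}$.

Expand $P$ in products of Chebyshev polynomials on the cube. There are at most $(j+1)^d$ terms, each with coefficient at most $2^d$ in absolute value. Consequently the monomial coefficients of $P$ and $P\circ\Psi$ have $\ell^1$ norm at most $\exp(Cj)$. The gradient of $P$ has a bound of the same form within distance one of the cube. After dividing $P$ by $\exp(Cj)$, we may assume that $\pi=P\circ\Psi$ has $\ell^1$ norm at most one and
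$$\pi(x)\ge\zeta\quad\text{whenever }|\Psi(x)-\Psi(x(0))|\le\zeta,\qquad\zeta=\exp(-C_2j).\tag{11}$$
The constant $C_2$ does not depend on $c_2$.

Add $\epsilon\pi Y$ to the true drift. This perturbation has no constant term, and its degree is at most $h$ for small $c_2$. Its coefficient matrix has norm at most $\epsilon/2$, and it vanishes at every sampled state. The perturbed model therefore belongs to $\mathcal C$. Run it from $x(0)$ with $\omega=0$ and arbitrary inputs.

In case (i), let $i_0=\lceil\zeta/(\tau W)\rceil$, and suppose the states $x(0),\dots,x(i_0)$ all lie in $X$. For $i<i_0$, we have $|\Psi(x(i))-\Psi(x(0))|\le i\tau W\le\zeta$. Since $\Lambda\ge\exp(j/c_2)$, a small $c_2$ makes $c_1\Lambda\zeta>1$. Then (10) and (11) give
$$\Theta(x(i_0))-\Theta(x(0))\ge\zeta(c_1\Lambda\zeta-1).$$
For small $c_2$, this exceeds the oscillation of $\Theta$ on $X$, a contradiction.

In case (ii), the first step already increases $\Theta$ by at least $W(c_1\Lambda\zeta-1)$, which also exceeds that oscillation. In both cases the state leaves $X$. ∎

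### C. The Three-Term Law

**Theorem 1 (Data Needed under a Physics Prior).** Let Assumptions 1 and 2 hold, let $1\le k\le n-1$, and put
$$N=m(\epsilon)^{k-1}+m(\epsilon/\bar u)^{n-1}+m(\tau\epsilon)^n.$$

(a) Suppose $\sigma_{n-k}(g_*(x))\ge1/L$ on $X$. There is a list of at most $CN$ pairs in $X\times U$ whose transitions are informative for every admissible noise realization. The list depends only on $n,l,q,k,L,\eta,h,\epsilon,\bar u,\tau$.

(b) Suppose a $k$-dimensional subspace is orthogonal to the range of $g_*(x)$ for all $x\in X$, and $|\Omega_*-\tilde\Omega|\le\epsilon/2$. Then every data set with $T+1\le cN$ leaves a doomed model in $\mathcal C$. This includes noise-free and adaptively collected data.

The constants $c,C$ depend only on $n,l,q,L,\eta$.

*Proof of (a).* We choose $\rho$ first, then a large constant $\bar u_0\ge2$ and a small constant $\beta$. Set
$$K=\begin{cases}\min\{\bar u/2,1/\tau\},&\bar u\ge\bar u_0,\\0,&\bar u<\bar u_0.\end{cases}$$

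*Step 1: the experiment.* Fix $(\bar x,\Pi)$. Put $R=\rho\sqrt{1+\theta^2}$ and $\varphi_0=\arcsin(\theta\rho/R)$. Let $\hat y(\alpha)$ and $\hat z(\alpha')$ be spherical coordinates on the unit spheres of $\ker\Pi$ and $\operatorname{im}\Pi$. A zero-dimensional sphere is treated as two constant maps. Define
$$\begin{aligned}
\psi_1(\alpha)&=\bar x+\rho\,\hat y(\alpha),\\
\psi_2(\varphi,\alpha,\alpha')&=\bar x+R\cos\varphi\,\hat y(\alpha)+(R\sin\varphi-\theta\rho)\,\hat z(\alpha'),\\
\psi_3(\vartheta)&=\bar x+2\rho\,(\sin\vartheta_1,\dots,\sin\vartheta_n).
\end{aligned}$$
These maps take values in $X$ and have $k-1$, $n-1$ and $n$ variables. The first covers the rim. The second covers the boundary of the lens for $\varphi\in[\varphi_0,\pi/2]$, and equals $\psi_1$ at $\varphi_0$. The third covers a cube containing the lens.

> **Algorithm 1 (Experiment Design).** Probe the interpolation set used in (2). Then, for every $(\bar x,\Pi)\in\mathcal N\times\mathcal P$:
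>
> 1. If $\tau\le\tau_0$, probe the states given by Lemma 1 for $\psi_1,\psi_2,\psi_3$ with gains $0,K,1/\tau$, respectively.
> 2. If $\tau>\tau_0$, probe those for $\psi_3$ with gain $0$.

If $\tau>\tau_0$, this takes $Cm(\epsilon)^n\le Cm(\tau\epsilon)^n$ samples. With $\beta\le\eta$, it gives $|F_\Delta|\le2\epsilon_\omega+\eta$ on $S\times[-1,1]^l$. Then $S$ is robustly invariant for all of $\mathcal C$, and we are done.

Assume from now on that $\tau\le\tau_0$. Since $1+K\ge\min\{\bar u,1/\tau\}/\bar u_0$, we have
$$m(\epsilon/(1+K))\le C\big(m(\epsilon/\bar u)+m(\tau\epsilon)\big).$$
The experiment therefore uses at most $CN$ samples.

*Step 2: the error inside a lens.* Let $s=\rho^2-V(x)>0$ and $z=\Pi(x-\bar x)$. Increase $|z|$ along its own direction, or any direction in $\operatorname{im}\Pi$ if $z=0$, until the boundary is reached at $\hat x=\psi_2(\varphi,\alpha,\alpha')$. By (6), $|\hat x-x|\le s/(2\theta\rho)$. By concavity of the sine,
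$$\tfrac\rho2(\varphi-\varphi_0)\le R(\sin\varphi-\sin\varphi_0)\le|z|+\frac{s}{2\theta\rho}.$$
The points $x$ and $\hat x$ also have $\psi_3$-coordinates within $|\hat x-x|/\rho$ of each other.

Apply Lemma 1 to pass from $x$ to $\hat x$ and then to the rim. If alternative (i) holds at either stage, stop there. On the rim it always holds. Since $K\le1/\tau$, for $u\in[-1,1]^l$ we obtain
$$|F_\Delta(x,u)|\le2\epsilon_\omega+C\beta\big(1+K|z|+s/\tau\big),\tag{12}$$
where $C$ may depend on $\rho$ but not on $\beta$.

*Step 3: the feedback.* For $\bar x\in\mathcal N_S$, a truncated singular value decomposition gives a matrix $J$ with $|J|\le L$ such that $g_*(\bar x)J$ is an orthogonal projection of rank $n-k$. Choose $\Pi_{\bar x}\in\mathcal P$ within $\rho$ of this projection, and form $\mathcal B$ by (7). Within the lens,
$$|g_*(x)Jz-z|\le(L^2+1)\rho|z|.$$
At a state with $\mathcal B(x)<\rho^2$, use the notation of Lemma 2 and apply
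$$u=u^\circ-KJz.$$
This input belongs to $U$, because $L\rho\le1$ and either $K=0$ or $1+K\le\bar u$.

A vector of norm at most $a_1+a_2$ splits into two vectors of norms at most $a_1$ and $a_2$. Split $F_\Delta(x,u^\circ)$ in this way according to (12), and use (2). For every $\Omega\in\mathcal C$, the successor then has the form (8) with $t=\tau$, $a=\tau K$, and
$$\begin{aligned}
|w|&\le3\epsilon_\omega+2\rho L_1+C\beta,\\
|r|&\le a|z|\big((L^2+1)\rho+C/\bar u_0\big)+C\beta(a|z|+s).
\end{aligned}$$
Choose $\rho$ with $(L^2+1)\rho\le\theta/24$. Then take $\bar u_0$ large and $\beta$ small, so that the bounds required in (8) hold. Lemma 2 gives
$$\mathcal B(x^+)\le\tfrac12\mathcal B(x)+\tfrac12\rho^2.$$
When $\mathcal B(x)=\rho^2$, this inequality holds for every input. Thus $\mathcal B$ is an R-CBC for $\mathcal C$.

*Proof of (b).* Let $v_1,\dots,v_k$ be an orthonormal basis of the given subspace. Apply Lemma 3 three times, with $c_1=1/(2\sqrt n)$:

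| Term | Case | $\Psi(x)$ | $\Theta(x)$ | $Y$ | $W$ |
|---|---|---|---|---|---|
| $m(\epsilon)^{k-1}$ | (i) | $(v_i^\top x)_{i<k}$ | $v_k^\top x$ | $c_1v_k$ | $L$ |
| $m(\epsilon/\bar u)^{n-1}$ | (i) | $(\mathbf e_i^\top x)_{i<n}$ | $\mathbf e_n^\top x$ | $c_1\mathbf e_n$ | $L_1\bar u$ |
| $m(\tau\epsilon)^n$ | (ii) | $x$ | $v_k^\top x$ | $c_1v_k$ | $L$ |

The hypotheses follow directly from Assumption 1 and $v_i^\top g_*=0$. The first row is not needed when $k=1$. One of the three terms is at least $N/3$, which completes the proof. ∎

**Remark 1 (What the Prior Saves).** For a constant input matrix of rank $l<n$, both parts apply with $k=n-l$. If $\epsilon\le\min\{\bar u,1/\tau\}$, the order is
$$\min\{h,1+\log_+\epsilon\}^{\,n-l-1}.$$
Without a prior, $T+1<\binom{n+h}{n}$ leaves a nonzero polynomial vanishing at the origin and at all samples. A large multiple of it in an unactuated direction produces a doomed model. Thus any finite prior radius reduces the requirement from order $h^n$ to at most order $h^{n-l-1}$, provided the actuators are strong and fast enough. The other two terms of $N$ measure the cost when they are not.

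### D. Conserved Quantities

With state-dependent input fields, the controller can also move along Lie brackets. Let $\mathcal G(x)$ have as columns the columns of $g_*$ and their iterated brackets of length at most $b$.

**Theorem 2 (The Exponent for State-Dependent Actuators).** Let Assumptions 1 and 2 hold, and let $1\le k\le n-1$. There is a constant $C_0\ge1$, depending also on $b$, such that the following statements hold whenever
$$\epsilon\ge1,\qquad C_0\epsilon^2\le\bar u\le\tau^{-1/2}.\tag{13}$$

(a) If $\sigma_{n-k}(\mathcal G(x))\ge1/L$ on $X$, then at most $Cm(\epsilon)^{k-1}$ transitions are informative for every admissible noise realization. They are taken at pairs chosen in advance from the same parameters as in Theorem 1, together with $b$. The constant $C$ also depends on $b$.

(b) Suppose a polynomial map $\Phi:\mathbb R^n\to\mathbb R^k$ satisfies $D\Phi\,g_*=0$ and $\operatorname{rank}D\Phi=k$ on $X$. If $|\Omega_*-\tilde\Omega|\le\epsilon/2$, every data set with $T+1\le c\,m(\epsilon)^{k-1}$ leaves a doomed model in $\mathcal C$. Here $c$ also depends on $\Phi$ and $X_{\mathbf i}$.

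*Proof of (a).* Probe the interpolation set for (2). Probe all rims using Lemma 1 with gain zero and tolerance $\eta/8$. This takes $Cm(\epsilon)^{k-1}$ samples. By (3), every rim $\Gamma$ satisfies
$$|F_\Delta(x,u)|\le2\epsilon_\omega+\eta/8+C\epsilon\operatorname{dist}(x,\Gamma)\qquad\text{on }X\times[-1,1]^l.\tag{14}$$

Choose $J$ and $\Pi_{\bar x}$ as in Step 3 above, with $\mathcal G$ in place of $g_*$. We construct a two-phase strategy that returns to $\{\mathcal B<\rho^2\}$ from each of its points $x$. The constants are chosen in the order $\rho$, $\beta$, $C_0$. For large $C_0$, condition (13) implies $\tau\le\beta/\epsilon$, and we require $2\beta\le\tau_0$. Use the notation of Lemma 2. From (6),
$$d_0:=\operatorname{dist}(x,\Gamma)\le3|z|+s/\rho.$$

*Phase 1.* Hold $u^\circ$ for a time $t\in[\beta/\epsilon,2\beta/\epsilon]$ that is a multiple of $\tau$. By (3), the largest displacement $D$ is at most $C\beta\le\rho$. By (14),
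$$D\le Ct\big(1+\epsilon(d_0+D)\big),$$
so $D\le Ct+d_0$ for small $\beta$. Throughout this phase, therefore,
$$|F_\Delta|\le2\epsilon_\omega+\eta/8+C\beta+C\epsilon d_0,\qquad|F_*(\cdot,u^\circ)-v|\le3\rho L_1\le\eta/8.$$
For small $\beta$, the endpoint is $\hat x=x+t(v+w_1)+r_1$, with
$$|w_1|\le3\epsilon_\omega+3\eta/8,\qquad|r_1|\le C\beta d_0\le\theta|z|/24+s/(32\rho).$$

*Phase 2.* We use the commutator formula [17] in the following form. Let $Z$ be a bracket of length $i$ of the columns of $g_*$. For small real $\sigma$, a composition of boundedly many flows of these columns or their negatives, each of duration $|\sigma|^{1/i}$, maps a point $y$ to
$$y+\sigma Z(y)+O(|\sigma|^{1+1/i}).$$
The constants depend on bounds for finitely many derivatives of $g_*$. These are uniform because $g_*$ has degree at most $q$ and is bounded by $L$ on $X$.

Compose these motions over the columns of $\mathcal G$, with coefficient vector $-Jz$. Since $|\hat x-\bar x|\le2\rho$, we have $\mathcal G(\hat x)Jz=z+O(\rho|z|)$. We obtain a driftless path with boundedly many arcs, from $\hat x$ to $\hat x-z+r_2$, where
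$$|r_2|\le C'\rho^{1/b}|z|.$$
Its duration and its distance from $\hat x$ are at most $C'\rho^{1/b}$. The constant $C'$ is independent of $\rho$. Fix $\rho$ so that $C'\rho^{1/b}\le\theta/24$.

Implement an arc of duration $t'$ by $\lfloor t'/(\tau\bar u)\rfloor$ steps with the corresponding input $\pm\bar u\mathbf e_i$. By (2) and (3), each step of a consistent model has the form
$$y^+=y+\tau\bar u\big(\pm g_*(y)\mathbf e_i+O(\epsilon/\bar u)\big).$$
This is a perturbed Euler scheme for the driftless path. The discrete Gronwall inequality bounds its deviation, including the rounding of durations, by
$$C(\tau\bar u+\epsilon/\bar u)\le C\epsilon/\bar u\le t\eta/8.$$
The last inequality holds for large $C_0$, by (13) and $t\ge\beta/\epsilon$.

The endpoint of the two phases thus has the form (8) with $a=1$. By Lemma 2, it lies in $\{\mathcal B<\rho^2\}$. Every intermediate state is at distance less than $\eta$ from $S$, which also justifies the use of bounds on $X$.

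These estimates remain valid if the model in $\mathcal C$ changes at every step. Let $\mathcal R$ be the set of states that this strategy visits from $\{\mathcal B<\rho^2\}$, under all sequences of consistent models and disturbances. For each state in $\mathcal R$, select one history leading to it, and use the next input prescribed for that history. All successors lie in $\mathcal R$. This static feedback makes $\mathcal R$ robustly invariant, and Section II-C provides an R-CBC.

*Proof of (b).* For $k=1$, any $c<1$ works, so let $k\ge2$. Suppose a vector $w$ with $|w|\le\bar u$ is added to the true velocity. Then $|x^+-x|\le C\tau\bar u$. Taylor's formula, $D\Phi\,g_*=0$ and $\tau\bar u^2\le1$ give a constant $W\ge1$ such that
$$|\Phi(x^+)-\Phi(x)-\tau D\Phi(x)w|\le\tau W.\tag{15}$$
Take $\Psi=(\Phi_1,\dots,\Phi_{k-1})$ and $\Theta=\Phi_k$. Let $Y$ be a small positive multiple of the polynomial field
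$$D\Phi^\top\operatorname{adj}(D\Phi D\Phi^\top)\,\mathbf e_k.$$
Then $D\Psi\,Y=0$ and $D\Theta\,Y\ge c_1>0$ on $X$. Since $\Psi$ is a submersion, $\Psi(X_{\mathbf i})$ contains a ball. By (15), Lemma 3(i) applies. ∎

The same exponent appears without a drift dictionary.

**Corollary 1 (Lipschitz Priors).** Keep the polynomial input matrix, with $|B-\tilde B|\le\epsilon$. Allow every drift $f$ on $X$ for which $f-\tilde f$ is bounded by $\epsilon$ and is $\epsilon$-Lipschitz. Then Theorem 2 holds with $m(\epsilon)$ replaced by $\epsilon$. In part (b), the true drift is required to satisfy these two bounds with $\epsilon/2$.

*Proof.* Bounds (2) and (3) still hold. Probing a $c/\epsilon$-net of every rim gives (14) with $C\epsilon^{k-1}$ samples. The proof of (a) uses nothing else about the drift error.

For (b), we may assume that $k\ge2$ and $\epsilon$ is large. Keep $\Psi,\Theta,W$ from the preceding proof, and put $\varrho=C_3/\epsilon$ with $C_3\ge W$ large. If $T+1\le c\epsilon^{k-1}$, a packing argument gives $y_0\in\Psi(X_{\mathbf i})$ at distance at least $2\varrho$ from all $\Psi(x_j)$. Add to the drift the field
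$$W\chi(x)\,D\Phi^\top(D\Phi D\Phi^\top)^{-1}\begin{bmatrix}-(\Psi(x)-y_0)/\varrho\\2\end{bmatrix},$$
where $\chi(x)$ is $2-|\Psi(x)-y_0|/\varrho$ clipped to $[0,1]$. This field vanishes at the samples. Its size and Lipschitz constant are at most $CW(1+1/\varrho)\le\epsilon/2$, so the new model is consistent.

By (13), $\tau W/\varrho\le1$. Whenever $x\in X$ and $|\Psi(x)-y_0|\le\varrho$, inequality (15) gives
$$|\Psi(x^+)-y_0|\le(1-\tau W/\varrho)\varrho+\tau W=\varrho,\qquad\Theta(x^+)\ge\Theta(x)+\tau W.$$
Starting with $\Psi(x(0))=y_0$, every input sequence therefore leaves $X$. ∎

### E. On the Assumptions

**Remark 2 (The Factor Three Is Necessary).** Let $n=2$, $f_*(x)=-ax$, $g_*=\mathbf e_2$ and $\tau a\le1$. Take $X_{\mathbf i}=S=\mathbb B(0,1/2-\eta)$ and $X_{\mathbf u}=\mathbb R^2\setminus X$. The set $S$ tolerates disturbances up to $a(1/2-\eta)$.

For any samples in $X$, the noise $\omega_j=2\epsilon_\omega x_j$ is admissible. It leaves the drift $-(a-4\epsilon_\omega)x$ consistent whenever the prior contains it. If $a/2<3\epsilon_\omega$, the disturbance $\epsilon_\omega\mathbf e_1$ drives this model out of $X$. Thus the upper bounds fail if the factor $3$ in Assumption 2 is replaced by a smaller number.

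**Remark 3 (Resets Are Necessary in General).** Consider $y^+=(1-\tau)y$ with $y\in\mathbb R^2$, together with one actuated state. A single trajectory with $\omega=0$ satisfies $v^\top y=0$ for some unit vector $v$. If the nominal model is exact and $\epsilon>1$, adding $\epsilon vv^\top y$ to the drift gives a consistent, doomed model. No such trajectory is informative, whatever its length. Our lower bounds apply to single trajectories, but our upper bounds use resets. Safety is not imposed during the offline experiment.

## V. Case Studies

The constants in Theorems 1 and 2 are large, because one experiment serves a whole class of plants. A known candidate barrier can make the count small and explicit.

### A. Lorenz System

Consider the standard Lorenz field, in unscaled coordinates:
$$f_*(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big),\qquad g_*=\mathbf e_2.$$
Take $q=0$, $h\ge2$ and $\epsilon_\omega\le13/(4h+3)$. As in the corresponding benchmark of [1], let the state set be $[-15,15]^3$ and $X_{\mathbf i}=[0,2]\times[-2,2]^2$, with all unsafe states satisfying $|x|\ge10$.

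Record $2h+1$ transitions with $u=0$ at equally spaced points of the circle $\Gamma=\{|x|=5,\ x_2=0\}$. Record one more at $(x,u)=(0,\bar u)$. Trigonometric interpolation gives $|f_\Delta|\le2(2h+1)\epsilon_\omega$ on $\Gamma$, and the last sample gives $|g_\Delta|\le2\epsilon_\omega/\bar u$.

On $\Gamma$ we have $x^\top f_*\le-200/3$. Hence every consistent drift $f$ satisfies $x^\top(f+\omega)\le-1$ there. For $s=25-|x|^2\ge0$, we have $\operatorname{dist}(x,\Gamma)\le2|x_2|+s/5$. The prior therefore supplies a constant $D$, depending on $\epsilon$ and $h$, with
$$x^\top(f(x)+\omega)\le-1+D(|x_2|+s).$$
Take $u=-Kx_2$ with $K=(D+1)^2/2$, and let $\bar u\ge K\max\{5,10\epsilon_\omega\}$. Then
$$x^\top(F_\Omega(x,u)+\omega)\le-1+(D+1)|x_2|-Kx_2^2+Ds\le-\tfrac12+Ds.$$
For sufficiently small $\tau$, this gives $|x^+|^2\le|x|^2+s/2$. Thus $\min\{|x|^2,25\}$ is an R-CBC.

For every finite prior radius, **$2h+2$ samples suffice**, given a large enough input bound and a short enough period. Without a prior, the argument of Remark 1 shows that at least $\binom{h+3}{3}-1$ are necessary. For $h=10$, the counts are 22 and 285.

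### B. Rigid Spacecraft

Suppose the scaled angular-velocity model satisfies Assumptions 1 and 2, and $\epsilon\le\min\{\bar u,1/\tau\}$. With two or three independent torques, Theorem 1(a) applies with $k=1$. The number of samples is then bounded independently of $h$ and $\epsilon$. With one torque and $|\Omega_*-\tilde\Omega|\le\epsilon/2$, the optimal order is $m(\epsilon)$.

### C. Chained Systems

Let the input fields be $\mathbf e_1+\sum_{i=3}^nx_{i-1}\mathbf e_i$ and $\mathbf e_2$, with $n\ge4$. Counting only the two inputs gives an upper bound with exponent $n-3$. Their brackets, however, span $\mathbb R^n$. Under Assumptions 1 and 2 and condition (13), Theorem 2(a) applies with $k=1$, so a bounded number of samples suffices. If the plant also has $k\ge1$ unactuated states, which may enter the drift arbitrarily, both parts of Theorem 2 apply and the exponent is $k-1$.

## VI. Conclusion

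For plants that are safe with a margin and have a fixed input subspace, we determined the data needed for physics-guided certification with resets, up to constants independent of the dictionary degree, prior radius, input bound and sampling period. With strong actuation and fast sampling, the exponent is one less than the number of unactuated directions. For state-dependent actuators whose Lie corank is accounted for by polynomial conserved quantities, it is one less than the number of those quantities.

The results concern the amount of data, not the cost of computing a controller. We have not determined the optimal dependence on the dimension and margin, or the full three-term law for nonholonomic actuators outside regime (13).
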